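\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf On the optimality of the sum and of least squares}
\centerline{\bf on locally compact Abelian groups}

\vskip 1 cm

\begin{quote}\small
Let independent identically distributed errors take values in a connected second countable locally compact Abelian group $X$. Suppose that for every $n\ge3$ the sum of $n$ observations is an optimal estimate of $n\theta$ in the sense of Rukhin. We prove that least squares is then optimal in every linear model whose matrix is integral and has an integral left inverse, unless $\T^4$ is a quotient of the largest compact connected subgroup of $X$ by a closed connected subgroup. Each excluded group carries a counterexample. On the torus $\T^d$ we describe, by means of Voronoi vectors, the limits of the positive characteristic functions that satisfy Rukhin's functional equation for all $n$. They exhaust the nonnegative characteristic functions with this property if and only if $d\le3$.
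\end{quote}

\vskip 1 cm

This note answers the following question. If the sum of observations on a group is an optimal estimate for every sample size, must least squares be optimal in the other linear models with the same errors?

Throughout, $X$ is a second countable locally compact Abelian group with character group $Y$ and pairing $(x,y)$. We write ${\rm M}^1(X)$ for the set of probability distributions on $X$ and $\widehat\mu$ for the characteristic function of $\mu$. For an Abelian group $G$ put $G^{(2)}=\{2x:x\in G\}$ and $G_{(2)}=\{x\in G:2x=0\}$. A {\it quadratic form} on $G$ is a function $\varphi(y)=\Phi(y,y)$, where $\Phi$ is real, symmetric and biadditive; the corresponding capital letter always denotes the biadditive function. A symmetric Gaussian distribution has characteristic function $e^{-\varphi}$, where $\varphi\ge0$ is a continuous quadratic form. The circle group is denoted by $\T$.

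By a {\it design} we mean an integer $n\times k$ matrix $C$ with an integer left inverse. Equivalently, its columns are part of a basis of $\Z^n$. Consider the linear model
$$
{\bf x}=C\theta+\xi,\quad \theta\in X^k,
$$
where $\xi_1,\dots,\xi_n$ are independent with distribution $\mu$. Let $\Pi_C$ be the class of Borel maps $T:X^n\to X^k$ such that $T({\bf x}+C\theta)=T({\bf x})+C^\top C\theta$. It contains $T_0({\bf x})=C^\top{\bf x}$, the {\it least squares estimate} of $C^\top C\theta$. We call $T_0$ {\it optimal} if
$$
{\bf E}_\theta|(T_0({\bf x}),{\bf y})-(C^\top C\theta,{\bf y})|^2\le
{\bf E}_\theta|(T({\bf x}),{\bf y})-(C^\top C\theta,{\bf y})|^2
$$
for all $T\in\Pi_C$ and ${\bf y}\in Y^k$. For $C=(1,\dots,1)^\top$ this is Rukhin's definition \cite{Ru} of the optimality of $x_1+\dots+x_n$ as an estimate of $n\theta$. It leads to his equation for $f=\widehat\mu$:
\begin{equation}\label{R}
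\prod_{j=1}^n f(v_j+y)=\prod_{j=1}^n f(v_j-y),\quad \sum_{j=1}^n v_j=0,\quad v_j,\,y\in Y.
\end{equation}
For a general design put $N_C=\{{\bf v}\in Y^n:C^\top{\bf v}=0\}$. The corresponding equation is
\begin{equation}\label{LS}
\prod_{j=1}^n f(v_j+h_j)=\prod_{j=1}^n f(v_j-h_j),\quad {\bf v}\in N_C,\quad {\bf h}\in CY^k.
\end{equation}
It says that the conditional distribution of $C^\top\xi$, given the class of $\xi$ modulo $CX^k$, is symmetric.

On the real line, optimality of the sample mean under quadratic loss characterizes the normal law, and there are similar theorems for least squares (see \cite[Ch.~7]{KLR}). Rukhin \cite{Ru} showed that (\ref{R}) with $n\ge3$ and $\widehat\mu^n>0$ forces $\mu$ to be Gaussian when $X_{(2)}=\{0\}$. Feldman and Graczyk \cite{FG} admitted elements of order 2. By their Theorem 2, if $X_{(2)}$ is finite, $n\ge3$ is odd and $\widehat\mu^n>0$, then (\ref{R}) implies $\mu=\gamma*\pi$, where $\gamma$ is Gaussian and $\pi$ is a signed measure on $X_{(2)}$. Functions of the same type solve the Kac--Bernstein equation \cite{Fe}. For a complex version of that equation on $\Z$, all solutions, including those with zeros, were found by Satomi \cite{Sa}.

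The distributions $\gamma*\pi$ with symmetric $\gamma$ satisfy (\ref{LS}) for every design, and so do their weak limits. Our question is thus tied to another one: are the distributions of Feldman and Graczyk dense among the solutions that remain when zeros of $\widehat\mu$ are allowed? We show that on $\T^d$ both answers are positive for $d\le3$ and negative for $d\ge4$. Theorems 1 and 2 treat equation (\ref{LS}) and optimality on general groups. Theorem 3 describes the weak limits on tori of every dimension.

Denote by ${\cal R}(X)$ the set of $\mu\in{\rm M}^1(X)$ such that $\widehat\mu\ge0$ and $\widehat\mu$ satisfies (\ref{R}) for all $n\ge3$. We shall see that on a connected group both conditions follow from optimality of the sums. A function $f$ on an Abelian group $G$ will be called a {\it solution} if it is even and nonnegative, $f(0)=1$, and (\ref{R}) holds on $G$ for all $n$. For $n\le2$ the equation follows from evenness. In general it can be written as
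\begin{equation}\label{refl}
\prod_{j=1}^n f(u_j)=\prod_{j=1}^n f(2y-u_j)\quad\hbox{if}\quad u_1+\dots+u_n=ny.
\end{equation}

Let $A=\{y:f(y)>0\}$ be the support of a solution. For $y\in G$ consider the odd function
$$
\beta_y(v)=\ln f(y+v)-\ln f(y-v)
$$
on the symmetric set $A_y=\{v:y+v\in A,\ y-v\in A\}$. By (\ref{R}), $\sum\beta_y(v_j)=0$ whenever $v_j\in A_y$ and $\sum v_j=0$. Hence $\beta_y$ extends to a homomorphism into $\R$ of the subgroup generated by $A_y$, and then of $G$.

We say that $f$ has {\it property} (V) if there are quadratic forms $\varphi$, $\psi$ on $G$ such that for all $u\in A$ and $u'\in u+G^{(2)}$:

\smallskip

(V1) $\varphi(u')\ge\varphi(u)$, with equality if and only if $u'\in A$;

(V2) $f(u')e^{\psi(u')}=f(u)e^{\psi(u)}$ if $u'\in A$.

\smallskip

\noindent Property (V) implies (\ref{LS}) on $G$ for every design. Indeed, if ${\bf h}\in CG^k$ and $C^\top{\bf v}=0$, then $\sum\Phi(h_j,v_j)=0$, so every quadratic form satisfies
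\begin{equation}\label{pyth}
\sum_j\varphi(v_j+h_j)=\sum_j\varphi(v_j-h_j).
\end{equation}
If all $v_j+h_j$ lie in $A$, then so do all $v_j-h_j$ by (V1) and (\ref{pyth}). The two products are then equal by (V2) and (\ref{pyth}) for $\psi$. The case where the right side of (\ref{LS}) is nonzero follows on replacing ${\bf h}$ by $-{\bf h}$.

\bigskip

{\bf Theorem 1}. {\it Let $X$ be a second countable locally compact Abelian group, and let $K$ be its largest compact connected subgroup. Suppose that

$(i)$ $K$ has no closed connected subgroup $K_0$ with $K/K_0\cong\T^4$.

\noindent Then for every $\mu\in{\cal R}(X)$ the function $\widehat\mu$ satisfies $(\ref{LS})$ for every design.}

\bigskip

By duality, $(i)$ means that the discrete torsion-free group $K^*$ has no subgroup isomorphic to $\Z^4$ with torsion-free quotient. For $X=\T^d$ it means that $d\le3$.

\bigskip

{\bf Proof}. We reduce $f=\widehat\mu$ to a solution with finite support on a lattice of rank at most 3. Let $A$ be the support of $f$, and consider the subgroup $L=\{y\in Y:A+2y=A\}$. Note that $L^{(2)}\subset A$. We claim that
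\begin{equation}\label{short}
ny=u_1+\dots+u_s,\quad u_j\in A,\quad s<n\quad\Longrightarrow\quad y\in L.
\end{equation}
For any $u\in A$, write $2ny$ as a sum of $2n$ elements of $A$, using each $u_j$ twice, $u$, $-u$, and zeros. By (\ref{refl}), $2y\pm u\in A$. Since $A=-A$, the claim follows.

By (\ref{short}), $L$ contains every $y$ with $2y\in A$, so $L$ is open. If $my\in L$ with $m\ge1$, then $2my\in A$ and hence $y\in L$. Thus $Y/L$ is discrete and torsion-free. The annihilator of $L$ is therefore compact and connected, and $Y/L$ is a quotient of $K^*$.

Let $p:Y\to Y/L$ be the natural map. If $ny=u_1+\dots+u_s+l$ with $u_j\in A$, $l\in L$ and $s<n$, then $2ny$ is a sum of $2s+1<2n$ elements of $A$. Consequently,
\begin{equation}\label{short2}
nz=a_1+\dots+a_s,\quad z\in Y/L,\quad a_j\in p(A),\quad s<n\quad\Longrightarrow\quad z=0.
\end{equation}
Take independent elements $a_1,\dots,a_r$ of $p(A)$. Let $M$ consist of those elements of $Y/L$ that are rational combinations $\sum t_ia_i$. By (\ref{short2}), $\sum|t_i|\ge1$ for each nonzero element of $M$. So $M$ is a lattice in $\R^r$, and $(Y/L)/M$ is torsion-free. Lift a basis of $M$ to $K^*$. The quotient of $K^*$ by the resulting copy of $\Z^r$ is an extension of two torsion-free groups, so it is torsion-free. By $(i)$, $r=4$ is impossible.

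Now choose $a_1,\dots,a_r$ to be a maximal independent system. Then $r\le3$ and $p(A)\subset M$. By (\ref{short2}), distinct elements of $p(A)$ are incongruent modulo $3M$, so $p(A)$ is finite. Put $Y_1=p^{-1}(M)$. Then $A\subset Y_1$, the group $Y/Y_1$ is torsion-free, and we may write $Y_1=L\oplus M$.

It is enough to prove that the restriction of $f$ to $Y_1$ has property (V). Indeed, suppose that one side of (\ref{LS}) is nonzero and ${\bf h}=C{\bf y}$. Then $C^\top C{\bf y}\in Y_1^k$. Since $\det C^\top C\ne0$, all components of ${\bf y}$, ${\bf h}$ and ${\bf v}$ lie in $Y_1$.

Every element of $Y_1$ has a positive multiple in the group generated by $A$. So a homomorphism $Y_1\to\R$ is determined by its values on $A$. For $l\in L$ we have $A_l=A+l$. Thus $\beta_l$ extends uniquely to $Y_1$, and
\begin{equation}\label{step}
\ln f(u+2l)-\ln f(u)=\beta_l(u+l),\quad u\in A.
\end{equation}
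It follows that
$$
\beta_{l+l'}(u+l+l')=\beta_l(u+l)+\beta_{l'}(u+2l+l'),\quad u\in A,\quad l,l'\in L.
$$
Subtracting the case $u=0$ gives $\beta_{l+l'}=\beta_l+\beta_{l'}$. The case $u=0$ then gives $\beta_l(l')=\beta_{l'}(l)$. Hence
$$
B(l+m,l'+m')=\beta_l(l')+\beta_l(m')+\beta_{l'}(m),\quad l,l'\in L,\quad m,m'\in M,
$$
is symmetric and biadditive. By (\ref{pyth}) and (\ref{step}), the function $f_1(y)=f(y)e^{-B(y,y)/4}$ is a solution on $Y_1$ that is invariant under $L^{(2)}$. Writing it as $f_1(l,m)$, we see that it is even in each variable separately.

Let $m+m'=2y$ in $M$. Apply (\ref{refl}) to the four elements $(\pm l,m)$, $(\pm l',m')$, with centre $(0,y)$. We get
\begin{equation}\label{rank}
f_1(l,m)f_1(l',m')=f_1(l,m')f_1(l',m).
\end{equation}
For each class $c\in M/M^{(2)}$ choose $l_c\in L$ so that $f_1(l_c,\cdot)$ is not identically zero on $c$, whenever this is possible. Take $l_c=0$ otherwise, and also for the zero class. Put $F(m)=f_1(l_c,m)$ for $m\in c$.

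By (\ref{rank}), the support of $F$ is $p(A)$, and on each class $c$ every function $f_1(l,\cdot)$ is a multiple of $F$. Moreover, $F$ is a solution: if $\sum m_j=ny$ with $m_j\in c_j$, apply (\ref{refl}) to the $2n$ elements $(\pm l_{c_j},m_j)$. If $F$ has property (V) with forms $\varphi$ and $\psi$, then $f$ has property (V) on $Y_1$ with the forms $\varphi(m)$ and $\psi(m)-B(y,y)/4$, where $y=l+m$. So it remains to prove the next lemma.

\bigskip

{\bf Lemma 1}. {\it Let $M$ be a lattice in $\R^r$, $r\le3$. A solution $F$ on $M$ whose support $A$ is finite and spans $\R^r$ has property {\rm(V)}.}

\bigskip

{\bf Proof}. The indicator of $\{-1,0,1\}$ is a solution on $\Z$. Multiplying $F$ by such indicators of new variables, we may assume that $r=3$. Let $P$ be the convex hull of $A$. It has the following reflection property.

\smallskip

$(*)$ {\it Let $y\in M$ be a convex combination of points of $P$ in which $x$ has positive weight. Then $2y-x\in P$. If $x\in A$, then $2y-x\in A$.}

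\smallskip

\noindent To see this, let $E$ be the smallest face of $P$ containing $y$, possibly $P$ itself. Then $x\in E$, and $y$ is a convex combination of all the points of $A\cap E$ with positive rational weights. By (\ref{refl}), $2y-(A\cap E)\subset A$, and hence $2y-E\subset P$.

Two consequences will be used repeatedly. First, $0$ is the only interior lattice point of $P$, since $2y-P\subset P$ forces $y=0$. Second, if $u\in A$ and $u'\in P\cap(u+M^{(2)})$, then $u'\in A$.

Let $\Lambda$ be the finite set of nonzero linear functionals $\lambda$ that take integer values on $M$ and satisfy $|\lambda|\le1$ on $P$. Put
$$
\varphi=\sum_{\lambda\in\Lambda}\lambda^2.
$$
Forms of this kind are familiar from the theory of zonotopal lattices (see \cite{Va}). Let $u\in A$ and $u'\in u+M^{(2)}$. Then $\lambda(u)\in\{0,\pm1\}$ and $\lambda(u')\equiv\lambda(u)\pmod2$. Hence $|\lambda(u')|\ge|\lambda(u)|$, with equality if and only if $|\lambda(u')|\le1$. To obtain (V1) we need only show that $\varphi(u')=\varphi(u)$ implies $u'\in P$.

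Call $\{\pm y,\pm v\}$ a {\it splitting} if $y,v\in M$ are nonzero and $y\pm v\in A$. Condition (V2) means that
\begin{equation}\label{split}
\beta_y(v)+4\Psi(y,v)=0
\end{equation}
for every splitting. This equation is unaffected by changing the signs of $y$, $v$ or by interchanging them.

\smallskip

{\it Case 1. Every facet of $P$ lies in a plane $\lambda=1$ with $\lambda\in\Lambda$.} Then (V1) is immediate. Regard $\Lambda/\pm$ as a set of points of the projective plane. It is not contained in a line. For a splitting we have $|\lambda(y)|+|\lambda(v)|\le1$, so this set is covered by the two lines $\lambda(y)=0$ and $\lambda(v)=0$. These lines determine the splitting, because $y$ and $v$ lie on the boundary of $P$. A noncollinear finite set either contains four points with no three collinear, or has all its points but one on a line. This leaves three possibilities.

(a) There are four points $\lambda_1,\dots,\lambda_4$ with no three collinear. Then there are at most three splittings. If there are at most two, their symmetric products $yv$ are linearly independent, and (\ref{split}) can be solved. Suppose that there are three. Choose the signs of the $\lambda_i$ so that $\sum c_i\lambda_i=0$ with all $c_i>0$. For any $i\ne j$ there is a lattice point of $P$ at which $|\lambda_i|=|\lambda_j|=1$ and the other two functionals vanish. Hence all $c_i$ are equal. In the coordinates $\lambda_1,\dots,\lambda_4$ the vectors $y\pm v$ are therefore, up to sign,
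$$
(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).
$$
These are linearly independent, so we can choose $\psi=-\ln F$ on them.

(b) Some line contains at least three of the points. It is one of the two lines of every splitting. So all splittings share a vector $y$. Extend $\beta_y$ to a linear functional and choose $\Psi$ with $4\Psi(y,\cdot)=-\beta_y$.

(c) There are exactly three points. Then $P$ is the cube $|\lambda_i|\le1$, $i=1,2,3$. Every even function on its vertices is the restriction of a quadratic form, so we can choose $\psi=-\ln F$ on the vertices. Given a splitting, let $E$ be the smallest face containing $y$. Then $y$ is the centre of $E$ and $y+v\in E$. The linear functional $\beta_y+4\Psi(y,\cdot)$ vanishes at $w-y$ for each vertex $w$ of $E$. Hence it vanishes at $v$.

\smallskip

{\it Case 2. Some facet lies in a plane $\ell=1$, where the linear functional $\ell$ is not integral on $M$.} Then $\ell(M)=q^{-1}\Z$ for some $q\ge2$. In this facet choose a lattice triangle $e_1,e_2,e_3$ containing no other lattice points. Its edges generate $M\cap\ker\ell$. In the basis $e_1,e_2,e_3$ we have
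$$
\ell(x)=x_1+x_2+x_3,\qquad \Z^3=\{x\in M:\ell(x)\in\Z\},
$$
and $M/\Z^3$ is cyclic of order $q$. Since $|\ell|\le1$ on $P$, property $(*)$ gives the following.

\smallskip

$(**)$ {\it A lattice point with $\ell>0$ is never a convex combination of points of $P$ in which a point with $\ell=-1$ has positive weight.}

\smallskip

Every $x\in M\setminus\Z^3$ satisfies $\sum|x_i|>1$. Indeed, if $\sum|x_i|<1$, then $x$ is interior to $P$. If $\sum|x_i|=1$, then $x$ has coordinates of both signs because $\ell(x)\notin\Z$, and $x$ or $-x$ contradicts $(**)$.

By a classical result of Minkowski on lattice octahedra (see \cite{Mo}), this forces $q=2$. Here is the short argument. The convex body theorem gives $4/3\le8/q$, so $q\le6$. A class of order 3 would have a representative with $\sum|x_i|\le1$. A class of order 5 and its double would have representatives whose two sums total at most $9/5$. A class of order 2 must contain $\frac12(1,1,1)$, and so a class of order 4 would have a representative with $\sum|x_i|=3/4$. Therefore $q=2$, and
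$$
w_i=\tfrac12(1,1,1)-e_i,\quad i=1,2,3,
$$
is a basis of $M$, with $e_1=w_2+w_3$ and so on. We show that
\begin{equation}\label{B3}
P\cap M\subset\{0,\ \pm w_i,\ \pm w_i\pm w_j\ (i\ne j)\}.
\end{equation}

Let $u\in P\cap M$ be nonzero with $\ell(u)\ge0$. Then $u\notin M^{(2)}$, since otherwise $u/2$ is an interior lattice point. The convex body theorem for the octahedron with vertices $\pm u$, $\pm e_2$, $\pm e_3$ shows that the first coordinate of $u$ is at most 3 in absolute value. The same holds for the other coordinates.

Let $\ell(u)=1/2$. Up to a permutation of coordinates, $u$ is congruent modulo $3M$ to $-e_1$, to $e_1+e_2$, or to $e_1-e_2-e_3=-2w_1$. In the first case $(u+e_1)/3$ is a nonzero interior lattice point. In the second, $(*)$ applied to $y=(e_1+e_2-u)/3$ gives $2y+u\in P$, although $\ell(2y+u)=3/2$. In the third, $u=w_1+3z$ with $z\in\Z^3$ and $\ell(z)=0$. The bound on the coordinates leaves $u=w_1$ and, up to interchanging the last two coordinates, $u=\frac12(5,-5,1)$. The latter would make $w_2=(u+2e_3)/5$ interior. So $u$ is one of the $w_i$.

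Let $\ell(u)=0$. Exactly two coordinates of $u$ are odd, say the last two. Then $(u+e_1)/2\in P\cap M$ has $\ell=1/2$, so $u=2w_j-e_1$ for some $j$. If $j=1$, then $w_1=(u+e_2+e_3)/4$ is interior. Hence $u=\pm(w_2-w_3)$.

Finally, suppose that there are points $u$ with $\ell(u)=1$ other than $e_1,e_2,e_3$, and take one with the least sum of squares of coordinates. As $u\notin M^{(2)}$, exactly one coordinate is odd, say the first. By minimality, $(u+e_1)/2$ is $e_2$ or $e_3$, say $e_2$. Then $w_1=\frac14u+\frac14(-e_1)+\frac12e_3$, contrary to $(**)$. This proves (\ref{B3}).

Let $t_1,t_2,t_3$ be the coordinates in the basis $w_1,w_2,w_3$. By (\ref{B3}), $t_i\in\Lambda$, and $t_i-t_j\in\Lambda$ for $i\ne j$ unless $w_i-w_j\in A$. Suppose that $u\in A$, $u'\in u+M^{(2)}$, $\varphi(u')=\varphi(u)$ and $u'\ne\pm u$. Then $|t_i(u')|=|t_i(u)|$ for all $i$, so $\{\pm u,\pm u'\}=\{\pm w_i\pm w_j\}$ for some $i\ne j$. As $|t_i-t_j|$ takes different values at $u$ and $u'$, we have $t_i-t_j\notin\Lambda$. Thus $w_i-w_j\in A$. Also $w_i+w_j\in P$, so $u'\in P$, and (V1) holds.

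By (\ref{B3}), every splitting has the form $\{\pm w_i,\pm w_j\}$. The values $\Psi(w_i,w_j)$ can be prescribed freely, which gives (V2). This completes the proofs of Lemma 1 and Theorem 1.

\bigskip

{\bf Remark 1}. Theorem 1 fails on every group that does not satisfy $(i)$. We start with $\T^4$. Let $e_1,\dots,e_4$ be the standard basis of $\Z^4$, and put
$$
a_1=e_1+e_3,\quad a_2=e_1-e_3+e_4,\quad a_3=e_2+e_4,\quad a_4=e_1+e_2-e_4.
$$
Let $F(0)=1$, $F(\pm a_i)=1/8$, and $F=0$ elsewhere. This is the characteristic function of the distribution with density
$$
1+\tfrac14\bigl[\cos(t_1+t_3)+\cos(t_1-t_3+t_4)+\cos(t_2+t_4)+\cos(t_1+t_2-t_4)\bigr].
$$
The vectors $a_i$ and $e_1$ generate $\Z^4$, and $5e_1=2a_1+2a_2-a_3+a_4$. So if a point $\sum s_ia_i$ of $\Z^4$ has a nonintegral coefficient, then $\sum|s_i|\ge6/5$. Hence the convex hull of the $\pm a_i$ contains no lattice points except its vertices and $0$. Four-dimensional lattice octahedra of index 5 are classical (see \cite{Mo}). It follows that
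\begin{equation}\label{oct}
F(u_1)\cdots F(u_n)>0,\quad \sum u_j=ny\quad\Longrightarrow\quad y=0\ \hbox{ or }\ u_1=\dots=u_n=y.
\end{equation}
In both cases $2y-u_j=\pm u_j$. Thus $F$ satisfies (\ref{refl}) for all $n$.

Now consider the model
\begin{equation}\label{model}
x_1=\theta_1+\xi_1,\quad x_2=\theta_1+\xi_2,\quad x_3=\theta_2+\xi_3,\quad x_4=\theta_1+\theta_2+\xi_4.
\end{equation}
Take ${\bf h}=(e_1,e_1,e_2,e_1+e_2)$ and ${\bf v}=(e_3,e_4-e_3,e_4,-e_4)$. Then ${\bf v}\in N_C$, since $v_1+v_2+v_4=v_3+v_4=0$. We have $v_j+h_j=a_j$, while $F(v_1-h_1)=0$. The two sides of (\ref{LS}) are $8^{-4}$ and $0$.

If $X$ does not satisfy $(i)$, embed $\Z^4$ in $K^*$ with torsion-free quotient and extend $F$ by zero. The extension is positive definite and still satisfies (\ref{oct}). Its composition with the restriction map $Y\to K^*$ is the characteristic function of some $\mu\in{\cal R}(X)$. Lifting $e_1,\dots,e_4$ to $Y$, we see that (\ref{LS}) fails for the model (\ref{model}).

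\bigskip

We turn from the equation to optimality itself, which also involves a positivity condition. In the next theorem nothing is assumed about $\widehat\mu$.

\bigskip

{\bf Theorem 2}. {\it Let $X$ be a connected second countable locally compact Abelian group satisfying $(i)$, and let $\mu\in{\rm M}^1(X)$. If $x_1+\dots+x_n$ is an optimal estimate of $n\theta$ for every $n\ge3$, then the least squares estimate is optimal for every design.}

\bigskip

{\bf Proof}. We need two lemmas. The first adapts Rukhin's criterion \cite{Ru} to linear models.

\bigskip

{\bf Lemma 2}. {\it Let $X$ be connected. The least squares estimate for a design $C$ is optimal if and only if, for each ${\bf h}\in CY^k$, the function ${\bf v}\mapsto\prod_j\widehat\mu(v_j+h_j)$ is positive definite on $N_C$. In that case $\widehat\mu$ satisfies $(\ref{LS})$.}

\bigskip

{\bf Proof}. The subgroup $CX^k$ is a topological direct summand of $X^n$, and $N_C$ is the character group of $X^n/CX^k$. Let ${\bf z}$ be the class of ${\bf x}$ in this quotient. The estimates in $\Pi_C$ are the maps $T_0+w({\bf z})$ with $w$ Borel. Fix ${\bf y}\in Y^k$ and put $m({\bf z})={\bf E}_0[(T_0,{\bf y})\,|\,{\bf z}]$. The risk of $T_0+w({\bf z})$ is
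$$
2-2\,{\rm Re}\,{\bf E}_0[(w({\bf z}),{\bf y})\,m({\bf z})].
$$
A nonzero ${\bf y}$ maps the connected group $X^k$ onto $\T$, so the infimum of the risk is $2-2{\bf E}_0|m({\bf z})|$. For ${\bf y}=0$ we have $m=1$. Thus $T_0$ is optimal if and only if $m\ge0$ almost surely for each ${\bf y}$.

The measure with density $m$ with respect to the law of ${\bf z}$ has Fourier transform $\prod\widehat\mu(v_j+h_j)$, where ${\bf h}=C{\bf y}$. Bochner's theorem gives the criterion. The values of a positive definite function at ${\bf v}$ and $-{\bf v}$ are conjugate, which gives (\ref{LS}).

\bigskip

{\bf Lemma 3}. {\it Let $g\ge0$ be an even function on an Abelian group $G$. Suppose that for every $n\ge3$ the function $g(v_1)\cdots g(v_n)$ is positive definite on the subgroup $\sum v_j=0$ of $G^n$. Then $g$ is positive definite.}

\bigskip

{\bf Proof}. The point $(v,v,-v,-v)$ shows that $g(v)\le g(0)$, so we may assume that $g(0)=1$. We may also assume that $G$ is finitely generated and discrete. Extend the given functions by zero to $G^n$. They become the characteristic functions of a consistent family of exchangeable distributions on the powers of the compact group $G^*$. By de Finetti's theorem \cite{HS}, such a family is a mixture of product distributions with equal factors. So there is a random distribution $\nu$ on $G^*$ with
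$$
{\bf E}\prod_j\widehat\nu(v_j)=\prod_j g(v_j)\quad\hbox{whenever}\quad\sum_j v_j=0.
$$
Applying this also to $(v_1,\dots,v_n,-v_1,\dots,-v_n)$, we find that $\prod\widehat\nu(v_j)$ has variance zero. There are countably many such tuples. Hence a single distribution $\nu$ satisfies $\prod\widehat\nu(v_j)=\prod g(v_j)$ for all of them.

We finish by the usual argument that recovers a measure up to a shift from its autocorrelations (cf.\ \cite{AK}). We have $|\widehat\nu|=g$. On the support of $g$ the function $\chi=\widehat\nu/g$ satisfies $\prod\chi(v_j)=1$ whenever $\sum v_j=0$. It therefore extends to a character of $G$, and $g=\overline\chi\,\widehat\nu$ is positive definite.

\bigskip

We return to Theorem 2, and put $f=\widehat\mu$. By Lemma 2, $f$ satisfies (\ref{R}) and $f^n\ge0$ for all $n\ge3$. Hence $f\ge0$ and $\mu\in{\cal R}(X)$. For $h\in Y$ define
$$
f_h(v)=\sqrt{f(v+h)f(v-h)}.
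$$
By (\ref{R}), $\prod f_h(v_j)=\prod f(v_j+h)$ when $\sum v_j=0$. Lemmas 2 and 3 show that each $f_h$ is positive definite on $Y$. For an arbitrary design, Theorem 1 gives
$$
\prod_j f(v_j+h_j)=\prod_j f_{h_j}(v_j),\quad {\bf v}\in N_C,\quad {\bf h}\in CY^k.
$$
The right side is positive definite in ${\bf v}$, and Lemma 2 completes the proof.

\bigskip

{\bf Remark 2}. Theorem 2 fails on every connected group that does not satisfy $(i)$. Take $\mu$ from Remark 1. By (\ref{oct}), the function $F_h$ on $K^*$ equals $F$ for $h=0$, equals $\frac18{\bf1}_{\{0\}}$ for $h=\pm a_i$, and vanishes for all other $h$. All these functions are positive definite. By (\ref{R}) and Lemma 2, the sum is optimal for every sample size. Least squares is not optimal in the model (\ref{model}), because (\ref{LS}) fails there.

\bigskip

{\bf Remark 3}. Condition $(i)$ cannot be traded for optimality in all models with a bounded number of parameters. For each $k\ge2$ there is a distribution on a torus for which least squares is optimal for all designs with at most $k$ columns, but not for a certain design with $k+1$ columns.

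Put $m=k+2$ and $d=m(m-1)/2$. Write the points of $\R^d$ as $(z_{ij})_{1\le i<j\le m}$, with $z_{ji}=-z_{ij}$ and $z_{ii}=0$, and let $e_{ij}$ be the standard basis. Let $P$ be the orthogonal projection onto the space of gradients $z_{ij}=t_i-t_j$, and let $Q=I-P$. Both projections have rank at least $m-1$, and
$$
m|Pz|^2=\sum_i\Bigl(\sum_jz_{ij}\Bigr)^2,\qquad
m|Qz|^2=\sum_{i<j<l}(z_{ij}+z_{jl}+z_{li})^2.
$$
For integer $z$ the first sum is either $0$ or at least $2$. The second is either $0$ or at least $m-2$: if one triangle has a nonzero sum, then every other vertex forms such a triangle with one of its sides. Thus $Pe_{ij}$ and $Qe_{ij}$ are shortest nonzero vectors of $P\Z^d$ and $Q\Z^d$.

Let $Y=P\Z^d\oplus Q\Z^d$, so that $X\cong\T^d$. Define a characteristic function $f$ with support $A=\{0,\pm e_{ij}\}$ by $f(0)=1$ and $f(\pm e_{ij})=1/(2d)$. The Cauchy--Schwarz inequality in each of the two summands gives
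$$
\langle h,u-h\rangle\le0,\quad u\in A,\quad h\in Y,
$$
with equality only for $h\in\{0,u,Pu,Qu\}$.

Let $C$ have at most $k$ columns, let ${\bf h}=C{\bf y}$ and ${\bf v}\in N_C$, and suppose that all $u_s=v_s+h_s$ lie in $A$. We have $\sum h_s\otimes v_s=0$. Taking the trace gives $h_s\in\{0,u_s,Pu_s,Qu_s\}$ for all $s$. Let $D$ be the diagonal matrix whose entry at $e_{ij}$ counts the indices $s$ with $u_s=\pm e_{ij}$ and $h_s=Pu_s$. Applying $P\otimes Q$ to the tensor identity gives $PDQ=0$, so $D$ preserves the space of gradients.

The gradients supported on the edges at one vertex form a line. So $D$ is constant on those edges, and hence it is scalar. If $D\ne0$, the $h_s$ span a space of dimension at least $m-1>k$, which is impossible. Applying $Q\otimes P$ excludes $h_s=Qu_s\ne0$ in the same way. Thus $h_s=0$ or $v_s=0$ for each $s$. Consequently, on all of $N_C$,
$$
\prod_s f(v_s+h_s)=\prod_{h_s=0}f(v_s)\prod_{h_s\ne0}f(h_s){\bf1}_{\{0\}}(v_s).
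$$
This function is positive definite, so least squares is optimal by Lemma 2.

On the other hand, the model $x_{ij}=\theta_i-\theta_j+\xi_{ij}$, $i<j$, with $\theta_m=0$ has $k+1$ parameters. In (\ref{LS}) we may take $h_{ij}=Pe_{ij}$ and $v_{ij}=Qe_{ij}$. The left side is positive. The right side vanishes, because $h_{12}-v_{12}$ has a coordinate equal to $2/m$.

\bigskip

Finally we solve the system (\ref{LS}) on tori. Let ${\cal G}_d$ be the set of distributions $\gamma*\pi$ on $\T^d$ with positive characteristic function, where $\gamma$ is symmetric Gaussian and $\pi$ is a signed measure on $\T^d_{(2)}$. Their characteristic functions have the form $ge^{-\psi}$, where $\psi\ge0$ is a quadratic form and $g>0$ is constant on the cosets of $2\Z^d$. By (\ref{pyth}) and Theorem 2 of \cite{FG}, ${\cal G}_d$ consists exactly of the members of ${\cal R}(\T^d)$ whose characteristic function has no zeros.

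For a quadratic form $\varphi\ge0$ on $\R^d$ put
$$
V(\varphi)=\{u\in\Z^d:\varphi(u)\le\varphi(u+2h)\ \hbox{for all}\ h\in\Z^d\}.
$$
For positive definite $\varphi$ these are the Voronoi vectors of the lattice (see \cite{CS}).

\bigskip

{\bf Theorem 3}. {\it Let $d\ge1$, $\mu\in{\rm M}^1(\T^d)$ and $\widehat\mu\ge0$. The following are equivalent.

$(a)$ $\mu$ is a weak limit of distributions from ${\cal G}_d$.

$(b)$ $\widehat\mu$ satisfies $(\ref{LS})$ for every design.

$(c)$ $\widehat\mu=ge^{-\psi}{\bf1}_{V(\varphi)}$, where $g\ge0$ is constant on the cosets of $2\Z^d$, $\psi$ is a quadratic form, and $\varphi\ge0$ is a quadratic form whose kernel in $\R^d$ is spanned by integer vectors.

\noindent These conditions hold for all $\mu\in{\cal R}(\T^d)$ if and only if $d\le3$.}

\bigskip

{\bf Proof}. The last assertion follows from the equivalence, Theorem 1 and Remark 1. The implication $(a)\Rightarrow(b)$ follows from (\ref{pyth}) by passing to the limit. Write $f=\widehat\mu$ and let $A$ be its support.

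$(b)\Rightarrow(c)$. We first show that
\begin{equation}\label{bin}
u_j'-u_j\in2\Z^d,\quad\sum_{j=1}^s(u_j'\otimes u_j'-u_j\otimes u_j)=0
\quad\Longrightarrow\quad\prod_{j=1}^s f(u_j)=\prod_{j=1}^s f(u_j').
\end{equation}
Put $a_j=(u_j+u_j')/2$, $b_j=(u_j-u_j')/2$, and
$$
{\bf h}=(a_1,\dots,a_s,b_1,\dots,b_s),\quad {\bf v}=(b_1,\dots,b_s,a_1,\dots,a_s).
$$
As integer $2s\times d$ matrices, these satisfy ${\bf h}^\top{\bf v}=0$. We may assume that ${\bf h}\ne0$. Let the columns of $C$ be a basis of the group of integer points in the column space of ${\bf h}$. Then $C$ is a design, and (\ref{LS}) is the square of the equality in (\ref{bin}).

From now on we use only (\ref{bin}). We may assume that $A$ spans $\R^d$. Otherwise write $\Z^d=Y'\oplus Y''$, where $Y'$ is the group of integer points in the span of $A$. A representation on $Y'$ extends to $\Z^d$: add a positive definite form on $Y''$ to $\varphi$, and put $g=0$ on the cosets that miss $Y'$.

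Let $S$ be the set of pairs $(u,u')$ with $u\in A$ and $u'\in u+2\Z^d$. Let ${\cal K}$ be the convex cone of quadratic forms such that $\varphi(u')\ge\varphi(u)$ on $S$. Take $\varphi$ in the relative interior of ${\cal K}$, and let $S_0\subset S$ be the set where it gives equality. Then every form in ${\cal K}$ gives equality on $S_0$. All pairs with $u'\in A$ lie in $S_0$, since they belong to $S$ in both orders. We shall prove that $S_0$ contains no other pairs.

The pairs $(u,u\pm2h)$ give
\begin{equation}\label{vor}
\varphi(h)\ge|\Phi(h,u)|,\quad h\in\Z^d,\quad u\in A.
\end{equation}
In particular $\varphi\ge0$. Let $W$ be its kernel, and choose a basis $z_1,\dots,z_d$ of $\R^d$ in $A$. The seminorms $\sqrt{\varphi(h)}$ and $\max_i|\Phi(h,z_i)|$ both have kernel $W$, so they are equivalent. By (\ref{vor}), the nonzero values of $\varphi$ on $\Z^d$ are bounded away from zero. Hence the image of $\Z^d$ in $\R^d/W$ is discrete. It follows that $W$ is spanned by integer vectors, and that $\varphi$ takes finitely many values on $\Z^d$ below any bound. As $\varphi$ takes at most $2^d$ values on $A$, there is $\delta>0$ such that
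\begin{equation}\label{gap}
\varphi(u')-\varphi(u)\ge\delta(1+\varphi(u')),\quad(u,u')\in S\setminus S_0.
\end{equation}

Suppose that $S_0$ contains a pair with $u'\notin A$. Consider the convex cone generated by the tensors $u'\otimes u'-u\otimes u$, $(u,u')\in S_0$. If it were a linear space, the tensor of that pair would occur in a vanishing combination of generators with positive coefficients. The tensors are integral, so the coefficients could be taken to be integers. This contradicts (\ref{bin}). The cone therefore lies in a closed half-space of its span. In other words, there is a quadratic form $\varphi_1$ with $\varphi_1(u')\ge\varphi_1(u)$ on $S_0$, and with strict inequality for at least one pair.

Like $\varphi$, the form $\varphi_1$ takes at most $2^d$ values on $A$. For $l\in W\cap\Z^d$ and $u\in A$, the pairs $(u,u\pm2l)$ lie in $S_0$. Hence $\varphi_1(l)\ge|\Phi_1(l,u)|$, and $\varphi_1\ge0$ on $W$.

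Let $w\in W$ and $\varphi_1(w)=0$. For $t>0$ choose $l_t\in W\cap\Z^d$ at a bounded distance from $tw$. Then $\varphi_1(l_t)=\varphi_1(l_t-tw)$ is bounded. So $\Phi_1(tw,z_i)$ is bounded for each $i$, and $\Phi_1(w,\cdot)=0$ on $\R^d$. We can therefore complete the square in the variables of $W$, which gives $\varphi_1\ge-c_1\varphi$ on $\R^d$ for some $c_1>0$. Thus for some $c_2>0$
$$
\varphi_1(u')-\varphi_1(u)\ge-c_2(1+\varphi(u')),\quad(u,u')\in S.
$$
By (\ref{gap}), $\varphi+(\delta/c_2)\varphi_1\in{\cal K}$. This form gives a strict inequality somewhere on $S_0$, a contradiction. So $\varphi$ satisfies (V1).

Next, for congruent $u,u'\in A$ assign the number $\ln f(u)-\ln f(u')$ to the tensor $u'\otimes u'-u\otimes u$. By (\ref{bin}), this assignment respects all integer linear relations among the tensors, and hence all real ones. It extends to a linear functional, that is, to a quadratic form $\psi$ satisfying (V2). On each coset of $2\Z^d$, let $g$ be the common value of $fe^\psi$ at the points of $A$, or $0$ if the coset misses $A$. This gives $(c)$.

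$(c)\Rightarrow(a)$. We use the standard degeneration of theta series along a quadratic form. Let $W$ be the kernel of $\varphi$. We have $g(0)=1$, and $e^{-4\psi(l)}=f(2l)\le1$ for $l\in W\cap\Z^d$. So $\psi\ge0$ on $W$. Fix $\varepsilon>0$ and put $\psi_\varepsilon(y)=\psi(y)+\varepsilon|y|^2$. By compactness of the unit sphere, $\psi_\varepsilon+s_0\varphi$ is positive definite for some $s_0\ge1$. Let $\varphi_*(y)$ be the minimum of $\varphi$ on $y+2\Z^d$. It is attained, because $W$ is spanned by integer vectors. For $s\ge s_0$ put
$$
f^{(s)}(y)=\frac{sg(y)+1}{s+1}\exp\{-\psi_\varepsilon(y)-s(\varphi(y)-\varphi_*(y))\}.
$$
These even functions equal 1 at zero. They are dominated by a constant multiple of the summable function $\exp\{-\psi_\varepsilon-s_0\varphi\}$, and they tend to $f(y)e^{-\varepsilon|y|^2}$ as $s\to\infty$. Their Fourier series therefore converge uniformly to the density of the convolution of $\mu$ with the Gaussian distribution whose characteristic function is $e^{-\varepsilon|y|^2}$. This density is continuous and strictly positive. So for large $s$ the function $f^{(s)}$ is the characteristic function of a distribution, and this distribution belongs to ${\cal G}_d$. Letting $s\to\infty$ and then $\varepsilon\to0$, we obtain $(a)$. The proof of Theorem 3 is complete.

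\bigskip

{\bf Remark 4}. For $d\le3$, condition $(c)$ describes all of ${\cal R}(\T^d)$, and ${\cal G}_d$ is the part with $\varphi=0$ and $g>0$. At the other extreme, positive definite forms $\varphi$ give trigonometric polynomials. For instance, $\varphi(y)=y_1^2-y_1y_2+y_2^2$ gives all densities on $\T^2$ of the form
$$
1+a\cos t_1+b\cos t_2+c\cos(t_1+t_2),\quad a,b,c\ge0.
$$
By Theorem 3, each of them is a weak limit of distributions from ${\cal G}_2$. The density in Remark 1 satisfies the same equations (\ref{R}), but it is not a weak limit of distributions from ${\cal G}_4$.

\end{document}
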